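# A Generally Efficient Estimator Beyond Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We wish to estimate a pathwise differentiable parameter efficiently from $n$ independent and identically distributed observations. Van der Laan (2015) showed that this is possible in every dimension when the nuisance parameters have a finite sectional variation norm, because they can then be learned faster than $n^{-1/4}$. This article determines how far that assumption can be relaxed.

We replace the variation norm by the weaker sectional $p$-variation norm, of which it is the case $p=1$. For general loss functions, efficiency persists for all $p<2$. Our main theorem goes past the rate $n^{-1/4}$. Suppose that the nuisance parameters are regression functions and that the target parameter is smooth of order $s$. We construct an estimator that is efficient for every covariate distribution, uniformly over $p$-variation balls of radius $M_n$, provided that $M_n^p$ is smaller than $n^{1-\kappa}$ by a power of $\log n$, where
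$$\kappa=\max\left\{\frac12,\ \frac p4,\ \frac{p+2}{2s}\right\}.$$
The estimator uses neither $p$ nor $M_n$.

We prove that $\kappa$ is the best possible exponent for every $p\ge1$ and $s>1$. In particular, the average causal effect can be estimated efficiently, uniformly over each $p$-variation ball, if and only if $p<4$. For $p=1$ the variation norm of the true nuisance parameters may grow almost like $\sqrt n$, and no faster.

## 1 Introduction

The one-step estimator (Bickel et al., 1993) and the targeted minimum loss-based estimator (TMLE) are asymptotically efficient when a second order remainder is negligible. This is usually ensured by estimating the nuisance parameters faster than $n^{-1/4}$. Van der Laan (2015) obtained that rate in any dimension from one assumption, a finite sectional variation norm, and deduced a general efficiency theorem for the TMLE and its cross-validated version (CV-TMLE). The rate of the underlying estimator, now called the highly adaptive lasso, was later improved to $n^{-1/3}$ up to logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021).

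The assumption is strong. Among Hölder classes in dimension $d$ it calls for $d$ derivatives. Moreover, a variation norm $M_n$ leads to an error of order $(M_n/n)^{1/3}$, so the argument stops near $M_n=n^{1/4}$. The higher order TMLE of van der Laan et al. (2021) has a third order remainder, but also a regularization bias that has to be controlled separately; see Wang and van der Laan (2026). For linear functionals of a regression, Hirshberg and Wager (2021) dispense with smoothness of the second nuisance parameter when the regression lies in a Donsker class.

The closest results below the rate $n^{-1/4}$ concern Hölder classes. Doubly robust parameters can be estimated efficiently when the average smoothness exceeds $d/4$, and not below it (Robins et al., 2008, 2009). Liu et al. (2017) reach this threshold for covariate densities bounded above and below. For the expected conditional covariance, it can be reached with undersmoothed fits on independent subsamples (Newey and Robins, 2018; McClean et al., 2024). Higher order corrections for other parameters appear in Zhang et al. (2026) and in the preprint arXiv:2612.28523. A separate literature estimates known smooth functionals by Taylor expansion (Ibragimov et al., 1986; Birgé and Massart, 1995; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Our estimator borrows both the independent undersmoothed fits and the Taylor expansion.

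In this article we keep three features of van der Laan's theorem: a general target parameter, an arbitrary covariate distribution, and nuisance parameters that need not be continuous. We weaken its smoothness assumption from $1$-variation to $p$-variation. Theorem 1 covers general losses for $p<2$. For regression nuisance parameters, Theorem 2 gives efficiency whenever
$$p<\min(4,\,2s-2),$$
where $s$ is the order of smoothness of the target parameter, and it lets the norm grow with $n$. A quadratic remainder corresponds to $s=2$, and the average causal effect is smooth of every order. For $p>2$ these balls are not universal Donsker classes. Theorems 3 and 4 show that the exponent in Theorem 2 is exact. We know of no earlier general efficiency theorem under $p$-variation.

### 1.1 Organization of the article

Section 2 gives the definitions. Section 3 constructs a basis in which functions of finite $p$-variation are nearly sparse. Section 4 treats general losses. Section 5 studies two regression estimators, and Section 6 combines them to prove the main theorem. Section 7 concerns implementation. Section 8 gives two examples with matching lower bounds, and Section 9 is a discussion. The appendix verifies smoothness of the target parameters and proves the lower bounds.

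### 1.2 General idea

We expand the uncentered efficient influence curve as a polynomial around an initial estimator. This leaves a remainder of order $s$ in the initial error. In each product of the polynomial we then insert a different, independent fit for each factor. The noise of these fits averages out, so only their bias has to be $o_P(n^{-1/4})$.

We therefore need fits with a very small bias and a uniformly small noise, under an arbitrary covariate distribution. For this we replace the orthant indicators of the highly adaptive lasso by indicators of dyadic boxes of ranks. Each point lies in only a polylogarithmic number of boxes, and the $p$-variation norm controls the $\ell_p$-norm of the coefficients. Ridge regression in this basis, with a polylogarithmic penalty, has both properties.

## 2 Formulation of the estimation problem, and definitions

Let $O_1,\ldots,O_n$ be i.i.d. with distribution $P_0\in\mathcal M$ and empirical distribution $P_n$, and write $Pf=\int f\,dP$. Let $\Psi:\mathcal M\to\mathbb R$ be pathwise differentiable with canonical gradient $D^*(P)$, and let $\psi_0=\Psi(P_0)$. An estimator $\psi_n$ is *uniformly efficient* over sets $\mathcal M_n\subset\mathcal M$ if
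$$\psi_n-\psi_0=P_nD^*(P_0)+o_P(n^{-1/2})$$
along every sequence $P_0=P_{0,n}\in\mathcal M_n$. It is *uniformly $\sqrt n$-consistent* if $\psi_n-\psi_0=O_P(n^{-1/2})$ along every such sequence.

We assume measurability throughout, and take $n$ large. Constants $C$ depend only on fixed quantities such as $d$, $p$ and $s$, and not on $n$, $P_0$ or $M_n$.

**Sectional $p$-variation norm:** A grid consists of points $0\le t_{\nu,1}<\cdots<t_{\nu,K_\nu}\le1$ on each axis $\nu=1,\ldots,d$. For $f:[0,1]^d\to\mathbb R$, put $F(i)=f(t_{1,i_1},\ldots,t_{d,i_d})$, with $F(i)=0$ if some $i_\nu=0$. For $p\ge1$ define
$$\Delta F(i)=\sum_{e\in\{0,1\}^d}(-1)^{|e|}F(i-e),\qquad \|f\|_{v,p}=\sup_{\text{grids}}\Big(\sum_i|\Delta F(i)|^p\Big)^{1/p}.$$
This is the grid $p$-variation studied by Friz and Victoir (2011), among others, with the sections included. For cadlag $f$, $\|f\|_{v,1}$ is the variation norm of van der Laan (2015). The norm is nonincreasing in $p$, and $\|f\|_\infty\le\|f\|_{v,p}$.

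A bounded $f$ has a finite norm if its mixed differences in any set of coordinates, with steps $h_\nu$, are at most $C(\prod h_\nu)^{1/p}$. A Hölder function of order $\beta\le d$ has this property with $p=d/\beta$, as one sees by using its $\beta$ derivatives on the shortest steps. Thus $p<4$ includes $\beta>d/4$, as well as functions with jumps and functions whose isotropic smoothness does not increase with $d$.

**Nuisance parameters:** Except in Section 4, the nuisance parameter is $\theta=(\theta_1,\ldots,\theta_k)$ with
$$\theta_j(P)(x)=E_P(Y_j\mid X_j=x),$$
where $X_j\in[0,1]^d$ and $Y_j\in[0,1]$ are known functions of $O$. Shorter covariate vectors are padded with zeros. We fix versions $\theta_j(P)$ that map the whole cube into known closed intervals $I_j\subset[0,1]$, and let $\Theta$ be the set of all vectors of functions with these ranges. Write $\theta_0=\theta(P_0)$, $\|z\|_r^r=\sum_jP_0|z_j(X_j)|^r$, and
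$$\mathcal M(p,M)=\{P\in\mathcal M:\max_j\|\theta_j(P)\|_{v,p}\le M\}.$$
Nothing is assumed about the distributions of the $X_j$.

**Smoothness of the target parameter:** Let $s>1$ and $r=\max(s,2)$. Consider known functions $T_\theta(u^1,\ldots,u^m)$ of $O$, for some $m\ge0$. They are indexed by $\theta\in\Theta$ and by bounded $k$-vectors of functions $u^l$, and are affine in each $u^l$ separately. Put
$$\rho=\|\theta-\theta_0\|_2+\sum_l\|u^l-\theta_0\|_2.$$
We call $\Psi$ *smooth of order $s$* if there are such functions, and constants $B,\gamma>0$, with the following properties. For all $P_0\in\mathcal M$, all $\theta\in\Theta$, all $u^l$ with values in $[-2,3]$, and all bounded $z$,
$$|P_0T_\theta(u^1,\ldots,u^m)-\psi_0|\le B\Big\{\|\theta-\theta_0\|_r^s+\sum_l\|u^l-\theta_0\|_2^2\Big\},\tag{1}$$
$$\|T_\theta(u^1,\ldots,u^m)-\psi_0-D^*(P_0)\|_{L^2(P_0)}\le B\rho^\gamma,\tag{2}$$
$$|P_0T_\theta(\ldots,u^l+z,\ldots)-P_0T_\theta(\ldots,u^l,\ldots)|\le B\rho^\gamma\|z\|_2.\tag{3}$$
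These conditions involve no estimator. The next lemma, proved in Appendix A, verifies them by Taylor expansion.

**Lemma 1** *Suppose that $\Psi(P)+D^*(P)=\Gamma(\theta(P))$ for a known map $\Gamma$ on $\Theta$.*

*(i) Suppose that the second order remainder satisfies $|P_0\Gamma(\theta)-\psi_0|\le B\|\theta-\theta_0\|_2^2$, and that $\|\Gamma(\theta)-\Gamma(\theta_0)\|_{L^2(P_0)}\le B\|\theta-\theta_0\|_2^\gamma$. Then $\Psi$ is smooth of order $2$.*

*(ii) Let $\Gamma(\theta)(O)=H(O,\theta[O])$. Here $\theta[O]$ is a finite vector of evaluations $\theta_j(\xi(O))$, and the law of each $\xi(O)$ has density at most $B$ with respect to the law of the corresponding $X_j$. Suppose that $H(o,\cdot)$ and each of its derivatives are bounded, uniformly in $o$, on a neighborhood of the corresponding product of the $I_j$. Suppose also that $P_0\{\nabla H(O,\theta_0[O])\cdot z[O]\}=0$ for all bounded $z$. Then $\Psi$ is smooth of every order.*

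*(iii) Let $k=1$ and $\Psi(P)=E_P\chi(\theta(P)(X))$ in the nonparametric model, so that $\Gamma(\theta)=\chi(\theta)+\chi'(\theta)(Y-\theta)$. Suppose that $\chi$ has $m=\lceil s\rceil-1$ derivatives on $[0,1]$, the last being Hölder of order $s-m$. Then $\Psi$ is smooth of order $s$.*

## 3 A dyadic basis for functions of finite $p$-variation

Consider a grid that contains the origin and has at most $K$ points on each axis, and let $L_K=(1+\log_2K)^d$. Let $\lfloor x\rfloor$ be $x$ rounded down to the grid in every coordinate, and let $i(x)$ be its index. For an integer $a\ge1$, let $b(a)$ be the largest power of two dividing $a$. For each grid index $a=(a_1,\ldots,a_d)$ define
$$\phi_a(x)=\prod_{\nu=1}^dI\{a_\nu\le i_\nu(x)<a_\nu+b(a_\nu)\}.$$
This basis is the tensor product of the binary indexed trees of Fenwick (1994).

**Lemma 2** *At each $x$, at most $L_K$ of the $\phi_a(x)$ are nonzero. For every $f$ there are coefficients $c_a$ such that*
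$$f(\lfloor x\rfloor)=\sum_ac_a\phi_a(x),\qquad\sum_a|c_a|^p\le L_K\|f\|_{v,p}^p,\qquad|c_a|\le2^d\|f\|_\infty.$$
*Rounding each $c_a$ toward zero to a multiple of $h/L_K$ changes the sum by at most $h$, and leaves at most $L_K^{p+1}\|f\|_{v,p}^ph^{-p}$ nonzero coefficients.*

**Proof:** In one dimension, the integers $a$ with $a\le i<a+b(a)$ are $i$ and the positive numbers obtained from it by repeatedly replacing the lowest binary digit 1 by 0. There are at most $1+\log_2K$ of them, and the intervals $(a-b(a),a]$ partition $(0,i]$. This gives the first claim.

Let $c_a$ be the sum of $\Delta F$ over $\prod_\nu(a_\nu-b(a_\nu),a_\nu]$. The representation follows from $F(i)=\sum_{i'\le i}\Delta F(i')$. Each $c_a$ telescopes to a signed sum of $2^d$ values of $F$.

Now fix the values $b(a_\nu)=2^{l_\nu}$. The corresponding $c_a$ are increments of $f$ over distinct cells of the subgrid whose indices on axis $\nu$ are multiples of $2^{l_\nu}$. Hence the sum of their $|c_a|^p$ is at most $\|f\|_{v,p}^p$. There are at most $L_K$ choices of $(l_1,\ldots,l_d)$, which gives the $\ell_p$ bound. The last claim follows, since only coefficients with $|c_a|\ge h/L_K$ survive the rounding. □

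From now on $L=L_n$. The next lemma shows that a grid formed from a sample is fine enough, whatever the distribution and wherever $f$ jumps.

**Lemma 3** *Let $X,X_1,\ldots,X_N$ be i.i.d. in $[0,1]^d$, with $N+2\le n$. Use the grid generated by the origin and $X_1,\ldots,X_N$. Then*
$$E|f(X)-f(\lfloor X\rfloor)|^p\le\frac{d(2L)^p\|f\|_{v,p}^p}{N+1}.$$

**Proof:** Put $X_{N+1}=X$, and apply Lemma 2 on the grid generated by the origin and all $N+1$ points. Let $X_i'$ be $X_i$ rounded down to the grid generated by the origin and the other $N$ points. Both $X_i$ and $X_i'$ belong to the full grid. Their indices on axis $\nu$ agree unless $X_{i\nu}$ is positive and shared with no other observation, in which case the index drops by one.

If $\phi_a(X_i)\ne\phi_a(X_i')$, then on some axis $\nu$ such a drop starts at $a_\nu$ or at $a_\nu+b(a_\nu)$. Each axis and starting index accounts for at most one $i$. So each $a$ is involved for at most $2d$ observations, while each observation involves at most $2L$ indices $a$. By Hölder's inequality,
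$$\sum_{i=1}^{N+1}|f(X_i)-f(X_i')|^p\le(2L)^{p-1}\,2d\sum_a|c_a|^p\le d(2L)^p\|f\|_{v,p}^p.$$
The terms on the left have equal expectations. □

## 4 An MLE restricting the $p$-variation norm

We first extend the argument of van der Laan (2015) for general losses. In dimension one, the Donsker property of $p$-variation balls with $p<2$ is due to Dudley (1992).

**Lemma 4** *For $p'>p$ and $0<\epsilon\le1$, the $L^2(\Lambda)$ covering number of $\{f:\|f\|_{v,p}\le1\}$ at radius $\epsilon$ is at most $\exp(C\epsilon^{-p'})$, uniformly over probability measures $\Lambda$.*

**Proof:** We use the sampling argument of Dudley (1978). Take $e^y\ge2$ functions in the ball that are $\epsilon$-separated. Each pair satisfies $\Lambda(|f-f'|>\epsilon/2)\ge\epsilon^2/6$, since $|f-f'|\le2$. Draw $N=\lceil13y/\epsilon^2\rceil$ points from $\Lambda$. By a union bound, with positive probability every pair differs by more than $\epsilon/2$ at one of the points.

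Apply Lemma 2 with $h=\epsilon/4$ on the grid generated by the origin and such points. Different functions have different rounded coefficient vectors. Counting the positions and values of the nonzero coefficients gives
$$y\le CL_{N+1}^{p+1}\epsilon^{-p}\log(eN/\epsilon)\le C\epsilon^{-p}\{\log(e+y)\log(e/\epsilon)\}^{d(p+1)+1}.$$
This implies $y\le C\epsilon^{-p'}$. □

In the next theorem $O\in[0,1]^d$. We suppose that $\Psi(P)$ and $D^*(P)$ depend on $P$ through finitely many variation independent parameters $\eta=(\eta_j)$, where $\eta_{j0}$ minimizes the risk of a loss $\mathcal L_j$. Let
$$d_j(\eta_j)=P_0\{\mathcal L_j(\eta_j)-\mathcal L_j(\eta_{j0})\},\qquad R_2(\eta)=\Psi(\eta)-\psi_0+P_0D^*(\eta).$$

**Theorem 1** *Fix $P_0$, $1\le p<2$ and $M<\infty$. Suppose that each set $\{\eta_j:\|\mathcal L_j(\eta_j)\|_{v,p}\le M\}$ contains $\eta_{j0}$, and that $P_0\{\mathcal L_j(\eta_j)-\mathcal L_j(\eta_{j0})\}^2\le Bd_j(\eta_j)$ on it. Let $\eta_{jn}$ minimize the empirical risk over this set up to $1/n$. Then*
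$$d_j(\eta_{jn})=O_P(n^{-2/(2+p')})=o_P(n^{-1/2})\qquad\text{for every }p'\in(p,2).$$

*Suppose also that $|R_2(\eta)|\le B\sum_jd_j(\eta_j)$ on these sets, and that $D^*(\eta)\to D^*(P_0)$ in $L^2(P_0)$ as $\sum_jd_j(\eta_j)\to0$. Then the two-fold cross-validated one-step estimator based on $\eta_n$ is asymptotically efficient.*

**Proof:** By Lemma 4, the loss differences form a bounded class whose uniform entropy integral up to $\delta$ is $O(\delta^{1-p'/2})$. Theorem 2.1 of van der Vaart and Wellner (2011) then gives
$$E\sup_{d_j(\eta_j)\le\delta^2}|(P_n-P_0)\{\mathcal L_j(\eta_j)-\mathcal L_j(\eta_{j0})\}|\le C\big(n^{-1/2}\delta^{1-p'/2}+n^{-1}\delta^{-p'}\big).$$
Let $\delta_n=n^{-1/(2+p')}$ and $i\ge2$. If $4^{i-1}\delta_n^2<d_j(\eta_{jn})\le4^i\delta_n^2$, then the supremum at $\delta=2^i\delta_n$ is at least $4^{i-1}\delta_n^2-1/n$. By Markov's inequality this has probability at most $C2^{-i}$. Summing over large $i$ gives the rate.

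Now let $\eta_n$ be fitted on one half of the sample, and let $P_n^1$ be the empirical distribution of the other half. Then
$$\Psi(\eta_n)+P_n^1D^*(\eta_n)-\psi_0-P_n^1D^*(P_0)=(P_n^1-P_0)\{D^*(\eta_n)-D^*(P_0)\}+R_2(\eta_n).$$
The first term is $o_P(n^{-1/2})$ by Chebyshev's inequality given the training half, and so is the second by the rate. Averaging over the two halves completes the proof. □

For bounded models, the same extension applies to the CV-TMLE. The proof of Theorem 2 of van der Laan (2015) uses the variation norm only to exhibit a library member whose loss-based dissimilarity is $O_P(n^{-\lambda})$ with $\lambda>1/2$. Theorem 1 supplies one for every $p<2$.

## 5 Two estimators of a regression function

Fix one component of the nuisance parameter and drop the index $j$. Assume $\|\theta_0\|_{v,p}^p\le V$ with $V\ge1$, and put $q=\max(p,2)$. We use independent blocks of $N$ observations, where $N\asymp n$ and $N+2\le n$.

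One block generates the grid, and thereby the vector $\phi$ of at most $n^d$ basis functions. The rounding error $e(x)=\theta_0(x)-\theta_0(\lfloor x\rfloor)$ satisfies, by Lemma 3,
$$|e|\le1,\qquad E\|e\|_p^p\le CL^pV/n.\tag{4}$$
The estimators are fitted on another block.

### 5.1 An undersmoothed ridge regression

Let $\Phi$ be the matrix with rows $\phi(X_i)^\top$, and let $\Omega=\Phi^\top\Phi+\lambda I$. The ridge fit is
$$f_\lambda(x)=\phi(x)^\top\Omega^{-1}\Phi^\top(Y_i)_{i\le N}=\bar f_\lambda(x)+Z_\lambda(x).$$
Here $\bar f_\lambda$ uses the responses $\theta_0(X_i)$, and $Z_\lambda$ uses the errors $Y_i-\theta_0(X_i)$. Let $\lambda_n=L\log^2n$.

**Lemma 5** *Let $\lambda\ge\lambda_n$.*

*(a) $E\|\bar f_\lambda-\theta_0\|_2^2\le CL^2(\lambda V/n)^{2/q}$.*

*(b) $\Pr(\|Z_\lambda\|_\infty>t)\le2n^d\exp(-8\lambda t^2/L)$. In particular, $\|Z_\lambda\|_\infty=o_P(1)$.*

*(c) Let $\ell$ be a random linear functional with $|\ell(z)|\le\tau\|z\|_2$ for bounded $z$. Suppose that $(\ell,\tau)$ is independent of the fitting block given the grid, and that $\tau=o_P(1)$. Then $\ell(Z_\lambda)=o_P(n^{-1/2})$.*

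**Proof:** (a) We use a leave-one-out argument, as in Zhang (2003). Condition on the grid, add an independent point $X_{N+1}$, and fit the responses $\theta_0(X_i)$ on all $N+1$ points. Since $|\phi|^2\le L\le\lambda$, each leverage is at most $1/2$. A leave-one-out residual equals the fitted residual divided by one minus the leverage, so it is at most twice as large in absolute value.

By exchangeability and the minimizing property of the ridge fit, for any $c'$ determined by the grid,
$$E\big(\|\bar f_\lambda-\theta_0\|_2^2\mid\text{grid}\big)\le4\Big\{\|\theta_0-\phi^\top c'\|_2^2+\frac{\lambda|c'|^2}{N+1}\Big\}.$$
Take the coefficients $c_a$ of $\theta_0$ from Lemma 2. Since $|c_a|\le2^d$, we have $\sum|c_a|^q\le CLV$. Let $t=(\lambda V/n)^{1/q}$ and $c_a'=c_aI(|c_a|>t)$. Then
$$|\theta_0-\phi^\top c'|\le|e|+Lt,\qquad\frac{\lambda|c'|^2}{N+1}\le\frac{C\lambda LVt^{2-q}}n=CLt^2.$$
Finally, $E\|e\|_2^2\le(E\|e\|_q^q)^{2/q}\le(E\|e\|_p^p)^{2/q}\le CL^2t^2$ by (4).

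(b) The weight vector of $Z_\lambda(x)$ is $w=\Phi\Omega^{-1}\phi(x)$. Since $\sigma/(\sigma+\lambda)^2\le1/(4\lambda)$ for $\sigma\ge0$, we have $|w|^2\le L/(4\lambda)$. Apply Hoeffding's inequality given the covariates, and take a union bound over the at most $n^d$ cells of the grid.

(c) Condition on the grid. Let $\Sigma=P_0\phi\phi^\top$ and $W=(N\Sigma+\lambda I)^{-1/2}$. The matrix $W\Omega W$ has expectation $I$. It is a sum of independent positive semidefinite matrices of norm at most $L/\lambda$, namely the $W\phi(X_i)\phi(X_i)^\top W$ and $\lceil\lambda/L\rceil$ equal parts of $\lambda W^2$.

For such a sum, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability of an eigenvalue below $1/2$ by the dimension times $\exp\{-\lambda/(8L)\}$. This tends to zero, so $\Omega\succeq N\Sigma/2$ with probability tending to one.

Let $b=(\ell(\phi_a))_a$ and $\beta=\Omega^{-1}b$. On that event,
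$$(b^\top\Omega^{-1}b)^2=\ell(\phi^\top\beta)^2\le\tau^2\beta^\top\Sigma\beta\le\frac{2\tau^2}N\,b^\top\Omega^{-1}b.$$
Given the grid, $(\ell,\tau)$ and the covariates of the block, $\ell(Z_\lambda)$ has mean zero. Its variance is at most $|\Phi\beta|^2\le b^\top\Omega^{-1}b\le2\tau^2/N$. Chebyshev's inequality gives the claim. □

### 5.2 An initial estimator with small $L^r$ error

Condition (1) calls for an $L^r$ rate, which does not follow from an $L^2$ rate when $r>2$. We fit one estimator at each accuracy $h_j=2^{-j}$, $j=1,\ldots,J$, and combine them in the spirit of Lepski (1990). Here $h_*=h_J$ is the largest power of two not exceeding $n^{-1/(2s)}(\log n)^{-2}$.

**Combining accuracies:** Let functions $f_1,\ldots,f_J$ be given, and put $\theta^{(0)}=f_0=0$. Let $\theta^{(j)}(x)$ be the point closest to $f_j(x)$ among those within $24h_j$ of $\theta^{(j-1)}(x)$. Let $\theta_n$ be $\theta^{(J)}$ truncated to the known range of $\theta_0$.

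**Lemma 6** *At every point,*
$$|\theta_n-\theta_0|^r\le(8h_*)^r+\sum_{j=1}^J(64h_j)^rI(|f_j-\theta_0|>8h_j).$$

**Proof:** As long as $|f_i-\theta_0|\le8h_i$ for all $i\le j$, we have $|f_i-f_{i-1}|\le24h_i$, and hence $\theta^{(j)}=f_j$. If this never fails, the error is at most $8h_*$. If it first fails at $j$, then $|\theta^{(j-1)}-\theta_0|\le16h_j$, and the remaining steps add at most $48h_j$. Truncation does not increase the error. □

**The estimator at accuracy $h$:** Put $S_h=nh_*^rh^{2-r}$. Consider the sums $\sum c_a\phi_a$ with at most $S_h$ nonzero coefficients, each a multiple of $h/L$ in $[-2^d,2^d]$. Let $\mathcal N_h$ be the set of their truncations to $[0,1]$. For $f,g\in\mathcal N_h$ define
$$t_{fg}=\operatorname{sign}(f-g)I(|f-g|>6h),\qquad U_{fg}=t_{fg}(X)\{f(X)-Y\}-3h|t_{fg}(X)|.$$
For $h=h_j$, let $f_j$ minimize $\max_{g\in\mathcal N_h}P_NU_{fg}$ over $f\in\mathcal N_h$, where $P_N$ is the empirical distribution of the fitting block. This is a minimum distance rule of the kind introduced by Yatracos (1985).

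**Lemma 7** *Assume that*
$$L^{p+1}V\le nh_*^{\max(r,\,p+2)}.\tag{5}$$
*Then $E\|\theta_n-\theta_0\|_r^r\le Ch_*^r\log^2n$. Consequently, $\|\theta_n-\theta_0\|_r^s=o_P(n^{-1/2})$.*

**Proof:** Fix $h=h_j$. Since $h_*\le h\le1$, (5) implies $1\le L^{p+1}Vh^{-p}\le S_h$. By Lemma 2, $\mathcal N_h$ contains an $f^*$ with $|f^*-\theta_0|\le h+|e|$. Both functions take values in $[0,1]$, so
$$|f^*-\theta_0|\le2h+I(|e|>h).$$
Let $\pi_h=P_0(|e|>h)$. By (4), $E\pi_h\le CS_h/n$. For all $f,g\in\mathcal N_h$,
$$P_0U_{f^*g}\le-hP_0|t_{f^*g}|+\pi_h,\qquad P_0U_{ff^*}\ge hP_0|t_{ff^*}|-\pi_h.\tag{6}$$

We have $|U_{fg}|\le4|t_{fg}|$ and $\log|\mathcal N_h|\le CS_h\log n$. Apply Bernstein's inequality and a union bound, given the grid. With probability at least $1-1/n$, all pairs satisfy
$$|(P_N-P_0)U_{fg}|\le C\sqrt{\frac{P_0|t_{fg}|\,S_h\log n}n}+\frac{CS_h\log n}n\le\frac h2P_0|t_{fg}|+\zeta_h,$$
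where $\zeta_h=C'S_h\log n/(nh)$. On this event, (6) and the definition of $f_j$ give
$$\frac h2P_0|t_{f_jf^*}|-\pi_h-\zeta_h\le P_NU_{f_jf^*}\le\max_gP_NU_{f^*g}\le\pi_h+\zeta_h.$$
Hence $P_0(|f_j-\theta_0|>8h)\le P_0|t_{f_jf^*}|+\pi_h\le5(\pi_h+\zeta_h)/h$. Taking expectations,
$$E\,P_0(|f_j-\theta_0|>8h)\le\frac{CS_h\log n}{nh^2}=C(h_*/h)^r\log n.$$
Lemma 6 and $J\le C\log n$ give the first claim. Since $r\ge\max(s,2)$, Jensen's inequality then yields
$$E\|\theta_n-\theta_0\|_r^s\le Ch_*^s\log^sn\le Cn^{-1/2}\log^{-s}n.\qquad\Box$$

## 6 Efficiency of the cross-validated estimator

### 6.1 The estimator

Let $\Psi$ be smooth of order $s$. Divide the sample into halves $v=1,2$, whose sizes $n_v$ differ by at most one. For each $v$, take $m+2$ disjoint blocks of size $N=\lfloor n/(2m+4)\rfloor$ from the other half, and use them as follows for every component of $\theta$.

1. The first block generates the grid.
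2. The second block gives the initial estimator $\theta_n$ of Section 5.2.
3. Each remaining block $l=1,\ldots,m$ gives a ridge fit $\bar f^l+Z^l$ with penalty $\lambda_n$. Let $u^l$ be this fit truncated to $[-1,2]$.

Put $T_v=T_{\theta_n}(u^1,\ldots,u^m)$ and define
$$\psi_n=\frac1n\sum_{v=1}^2\ \sum_{i\in\text{half }v}T_v(O_i).\tag{7}$$
This construction does not depend on $p$ or on a variation bound.

### 6.2 The efficiency theorem

**Theorem 2** *Let $\Psi$ be smooth of order $s>1$, let $p\ge1$, and put*
$$\kappa(p,s)=\max\left\{\frac12,\ \frac p4,\ \frac{p+2}{2s}\right\}.$$
*There is a constant $c_0=c_0(d,p,s)$ such that $\psi_n$ is uniformly efficient over $\mathcal M(p,M_n)$ whenever, for all large $n$,*
$$1\le M_n^p\le n^{1-\kappa(p,s)}(\log n)^{-c_0}.\tag{8}$$
*In particular, $\psi_n$ is asymptotically efficient at every $P_0\in\mathcal M$ whose nuisance parameters have finite $p$-variation for some $1\le p<\min(4,2s-2)$.*

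**Proof:** Take any sequence $P_0\in\mathcal M(p,M_n)$, let $V=M_n^p$, and fix $v$.

We first collect the rates. We have $\max(r,p+2)/(2s)\le\kappa$, so (8) implies (5) when $c_0$ is large. We also have $2\kappa/q\ge1/2$, so (8) makes the bound in Lemma 5(a) $o(n^{-1/2})$ at $\lambda=\lambda_n$ when $c_0$ is large. Therefore
$$\|\theta_n-\theta_0\|_r^s=o_P(n^{-1/2}),\qquad\|\bar f^l-\theta_0\|_2^2=o_P(n^{-1/2}),\qquad\|Z^l\|_\infty=o_P(1).\tag{9}$$
In particular, $\|u^l-\theta_0\|_2=o_P(1)$.

Let $P_{n,v}$ be the empirical distribution of half $v$. Then
$$P_{n,v}\{T_v-\psi_0-D^*(P_0)\}=(P_{n,v}-P_0)\{T_v-\psi_0-D^*(P_0)\}+(P_0T_v-\psi_0).\tag{10}$$
By (2), (9) and Chebyshev's inequality given the training half, the first term on the right is $o_P(n^{-1/2})$.

For the second term, let $\tilde u^l$ be $u^l-Z^l$ truncated to $[-2,3]$. Consider the event that $\|Z^l\|_\infty\le1$ for all $l$, whose probability tends to one. On this event $\tilde u^l=u^l-Z^l$. Moreover, $\theta_0+Z^l$ takes values in $[-1,2]$ and truncation is a contraction, so
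$$|\tilde u^l-\theta_0|=|u^l-(\theta_0+Z^l)|\le|\bar f^l-\theta_0|.$$
By (1) and (9),
$$P_0T_{\theta_n}(\tilde u^1,\ldots,\tilde u^m)-\psi_0=o_P(n^{-1/2}).$$

It remains to restore the noise, one argument at a time. Let $\ell_l$ be the linear part of the affine map
$$u\mapsto P_0T_{\theta_n}(\tilde u^1,\ldots,\tilde u^{l-1},u,u^{l+1},\ldots,u^m).$$
On the same event,
$$P_0T_v-P_0T_{\theta_n}(\tilde u^1,\ldots,\tilde u^m)=\sum_{l=1}^m\ell_l(Z^l).$$
Apply (3) with $\theta_0$ as the $l$-th argument. This gives $|\ell_l(z)|\le\tau_l\|z\|_2$ with $\tau_l=o_P(1)$. Neither $\ell_l$ nor $\tau_l$ uses the block that produced $Z^l$. Lemma 5(c), applied to each of the $k$ components, gives $\ell_l(Z^l)=o_P(n^{-1/2})$.

Thus (10) is $o_P(n^{-1/2})$. Multiplying by $n_v/n$ and summing over $v$ proves uniform efficiency. Finally, $\kappa<1$ exactly when $p<\min(4,2s-2)$, and then every constant $M_n\ge1$ satisfies (8). □

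By (2) and Markov's inequality, the average of $\{T_v-\psi_0-D^*(P_0)\}^2(O_i)$ is $o_P(1)$. Suppose that $D^*(P_0)$ is uniformly bounded and that its variance is bounded away from zero. Then the Wald interval based on the sample variance of the $T_v(O_i)$ has asymptotically correct coverage, uniformly over $\mathcal M(p,M_n)$.

## 7 Implementing the estimator with ridge regressions

The nets $\mathcal N_h$ are too large to search in practice. They can be avoided for parameters that are smooth of order four, which include all those of Lemma 1(ii).

**Lemma 8** *For $s=4$, Theorem 2 remains true if $f_j$ in Section 5.2 is replaced by the ridge fit with penalty $\lambda_n/h_j^2$.*

**Proof:** By Lemma 5(a,b) and Markov's inequality,
$$E\,P_0(|f_j-\theta_0|>8h_j)\le CL^2(\lambda_nV/n)^{2/q}h_j^{-2-4/q}+2n^d\exp(-128\log^2n).$$
Since $2+4/q\le4$, Lemma 6 gives
$$E\|\theta_n-\theta_0\|_4^4\le Ch_*^4+CJL^2(\lambda_nV/n)^{2/q}+o(1/n).$$
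Under (8) with $c_0$ large, this is $o(n^{-1/2})$. The proof of Theorem 2 uses no other bound on $\theta_n$. □

The basis need not be stored. Write $i_\nu(x)$ and $i_\nu(x')$ in binary with equally many digits, and count the ones in their longest common prefix. The kernel $\phi(x)^\top\phi(x')$ is the product of these counts over $\nu$. For fixed $k$ and $m$, the estimator therefore costs $O(n^3\log n+dn^2\log n)$ arithmetic operations and $n$ evaluations of $T$.

## 8 Examples, and sharpness of the efficiency theorem

### 8.1 The average causal effect

Let $O=(W,A,Y)$, with $W\in[0,1]^d$ and with $A$ and $Y$ binary. Put $Q(a,W)=E(Y\mid A=a,W)$ and $g(W)=E(A\mid W)$. The model assumes only that $\delta\le g\le1-\delta$, for a fixed $\delta\in(0,1/4]$. For $\Psi(P)=E\{Q(1,W)-Q(0,W)\}$ we have
$$\Gamma(Q,g)=Q(1,W)-Q(0,W)+\frac{A\{Y-Q(1,W)\}}{g(W)}-\frac{(1-A)\{Y-Q(0,W)\}}{1-g(W)}.$$
The law of $(a,W)$ has density at most $1/\delta$ with respect to the law of $(A,W)$. At the truth, the three partial derivatives of $\Gamma$ have conditional mean zero given $W$. By Lemma 1(ii), $\Psi$ is smooth of every order. We use $s=4$, for which $\kappa(p,4)=q/4$ with $q=\max(p,2)$.

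Let $\mathcal M(\delta,p,M)$ be the set of distributions for which $Q(0,\cdot)$, $Q(1,\cdot)$ and $g$ have $p$-variation norm at most $M$.

**Theorem 3** *Let $d\ge1$, $p\ge1$ and $M_n\ge1$.*

*(a) There is a constant $c_1=c_1(d,p)$ such that $\psi_n$ is uniformly efficient over $\mathcal M(\delta,p,M_n)$ if $M_n^p\le n^{1-q/4}(\log n)^{-c_1}$ for large $n$.*

*(b) If $M_n^p/n^{1-q/4}\to\infty$, then no estimator is uniformly $\sqrt n$-consistent over $\mathcal M(\delta,p,M_n)$.*

*(c) Uniformly efficient estimation over $\mathcal M(\delta,p,M)$ is possible for every fixed $M$ if and only if $p<4$.*

**Proof:** Extend $Q$ to $[0,1]^{d+1}$ as $Q(0,w)+I(a=1)\{Q(1,w)-Q(0,w)\}$. This function has norm at most $3M_n$, so (a) follows from Theorem 2. Part (b) is proved in Appendix B.

For $p<4$, (c) follows from (a). Let $p\ge4$, and suppose that uniform efficiency were possible for every fixed $M$. By a diagonal argument it would be possible for some $M_n\to\infty$. Since $D^*$ is uniformly bounded, this contradicts (b). □

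**Unknown positivity bound:** The sets $\mathcal M(1/i,4-1/i,i)$ increase with $i\ge4$, and (a) holds on each. Let $i=i_n$ tend to infinity slowly enough. The estimator with $\delta=1/i_n$ is then efficient at every $P_0$ for which $g_0$ is bounded away from $0$ and $1$ and the three functions have finite $p$-variation for some $p<4$.

**A substitution estimator:** Take an initial fit $(Q_n,g_n)$, truncate $Q_n$ to $[1/n,1-1/n]$, and consider the usual least favorable submodel
$$\operatorname{Logit}Q_{n,\epsilon}=\operatorname{Logit}Q_n+\epsilon\{A/g_n-(1-A)/(1-g_n)\}.$$
The plug-in value $P_n\{Q_{n,\epsilon}(1,\cdot)-Q_{n,\epsilon}(0,\cdot)\}$ increases continuously from $-1$ to $1$ with $\epsilon$. Whenever $|\psi_n|<1$, one value of $\epsilon$ makes it equal to $\psi_n$. Using this value in place of the maximum likelihood value represents (7) as a targeted substitution estimator.

### 8.2 A parameter with limited smoothness

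Let $O=(X,Y)$ follow the nonparametric model, and let
$$\Psi_s(P)=E_P\{\theta(P)(X)-1/2\}_+^s,\qquad s>1.$$
By Lemma 1(iii), $\Psi_s$ is smooth of order $s$.

**Theorem 4** *Suppose that $M_n\ge1$ and $M_n^p\ge n^{1-(p+2)/(2s)+\epsilon}$ for some $\epsilon>0$. Then no estimator of $\Psi_s$ is uniformly $\sqrt n$-consistent over $\mathcal M(p,M_n)$.*

The proof is in Appendix B. Theorem 3(b) accounts for the terms $1/2$ and $p/4$ in $\kappa(p,s)$, and Theorem 4 accounts for the third term. Hence there is no pair $(p,s)$ for which Theorem 2 holds with a smaller exponent. Since $\Psi_2$ satisfies Lemma 1(i), a quadratic remainder alone does not permit any $p>2$.

## 9 Discussion

Finite sectional variation is much more than efficient estimation needs. With a quadratic remainder, it can be weakened to finite $p$-variation for $p<2$. For regression nuisance parameters, one more order of smoothness of the target extends the range to $p<4$, and further smoothness gains nothing in general. None of these thresholds depends on the dimension, and the upper bounds hold for every covariate distribution.

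Our results have several limits. Beyond $p=2$ we treat regression functions, and not arbitrary loss-based nuisance parameters. We use one exponent $p$ for all components, whereas the Hölder results for doubly robust parameters allow one component to compensate for another. The lower bounds concern uniform performance. They leave open the power of the logarithm in (8) and the boundary case $p=2s-2$ for $s<3$. Finally, the logarithmic factors grow with $d$, and we have not studied the finite sample behavior of the tuning used in the proofs.

## References

A.F. Bibaut and M.J. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244, 2019.

P.J. Bickel, C.A.J. Klaassen, Y. Ritov, and J.A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.

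T.T. Cai and M.G. Low. Nonquadratic estimators of a quadratic functional. *Annals of Statistics*, 33, 2005.

W. Chang and A.K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

R.M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

R.M. Dudley. Fréchet differentiability, $p$-variation and uniform Donsker classes. *Annals of Probability*, 20, 1992.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49, 2021.

P.M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24, 1994.

P. Friz and N. Victoir. A note on higher dimensional $p$-variation. *Electronic Journal of Probability*, 16, 2011.

*Higher-order deep debiasing for nonlinear functionals of regression*. arXiv:2612.28523, 2026.

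D.A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

I.A. Ibragimov, A.S. Nemirovski, and R.Z. Khasminskii. Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and its Applications*, 31, 1986.

V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 1990.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

L. Liu, R. Mukherjee, W.K. Newey, and J.M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

A. McClean, S. Balakrishnan, E.H. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

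W.K. Newey and J.M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

M.J. van der Laan. A generally efficient targeted minimum loss based estimator. U.C. Berkeley Division of Biostatistics Working Paper 343, 2015.

M.J. van der Laan, Z. Wang, and L. van der Laan. Higher order targeted maximum likelihood estimation. arXiv:2101.06290, 2021.

A.W. van der Vaart and J.A. Wellner. A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5, 2011.

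Z. Wang and M.J. van der Laan. Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674, 2026.

Y.G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.

Y. Zhang, L. Liu, and Z. Zhang. Higher-order debiased estimators for general treatment models. arXiv:2606.01706, 2026.

## Appendix

## A Smoothness of the target parameter

**Proof of Lemma 1:** For (i), take $m=0$ and $T_\theta=\Gamma(\theta)$.

For the other parts, let $m=\lceil s\rceil-1\ge1$. A polynomial $\pi$ of degree at most $m$ has a unique symmetric extension $\tilde\pi(t^1,\ldots,t^m)$ that is affine in each argument and equals $\pi$ on the diagonal. Around any point $t_0$ it is given by
$$\tilde\pi(t_0+z^1,\ldots,t_0+z^m)=\sum_{S\subset\{1,\ldots,m\}}\frac{(m-|S|)!}{m!}\nabla^{|S|}\pi(t_0)[z^l:l\in S].$$
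For bounded coefficients and arguments it follows that
$$\tilde\pi=\pi(t_0)+\frac1m\sum_l\nabla\pi(t_0)\cdot z^l+O\Big(\sum_l|z^l|^2\Big),\qquad\nabla_{t^l}\tilde\pi=\frac1m\nabla\pi(t_0)+O\Big(\sum_{l'}|z^{l'}|\Big).\tag{11}$$
In both cases we take $T_\theta(u^1,\ldots,u^m)=\tilde\pi(u^1[O],\ldots,u^m[O])$ for a polynomial $\pi$ depending on $O$ and $\theta[O]$. In (iii), $\theta[O]$ means $\theta(X)$.

We apply (11) with $t_0=\theta_0[O]$ and $z^l=(u^l-\theta_0)[O]$. The variable $\Delta=|\theta[O]-t_0|$ is bounded. The density bounds give
$$P_0\Delta^s\le C\|\theta-\theta_0\|_r^s,\qquad P_0|z[O]|^2\le C\|z\|_2^2.$$

(ii) Let $\pi$ be the Taylor polynomial of degree $m$ of $H(O,\cdot)$ at $\theta[O]$. Then
$$\pi(t_0)=\Gamma(\theta_0)+O(\Delta^{m+1}),\qquad\nabla\pi(t_0)=\nabla H(O,t_0)+O(\Delta^m).$$
The terms in (11) that contain $\nabla H$ have mean zero by assumption. Also $\Delta^m|z^l|\le\Delta^{2m}+|z^l|^2$ and $2m\ge m+1\ge s$. This gives (1). The first expansion in (11) gives (2) with $\gamma=1$. The second, with the Cauchy–Schwarz inequality, gives (3).

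(iii) Let $\chi_\theta$ be the Taylor polynomial of degree $m$ of $\chi$ at $\theta(X)$, and let $\pi(t)=\chi_\theta(t)+\chi_\theta'(t)(Y-t)$. Then
$$E\{\pi(t_0)\mid X\}=\chi(t_0)+O(\Delta^s),\qquad\pi(t_0)=\Gamma(\theta_0)+O(\Delta^{s-1}).$$
The derivative $\pi'(t_0)=\chi_\theta''(t_0)(Y-t_0)$ is bounded and has conditional mean zero given $X$. Substituting these facts in (11) gives (1)–(3) with $\gamma=\min(1,s-1)$. □

## B Lower bounds

Both proofs use uniformly distributed covariates and regressions that depend only on the first coordinate. The norms are then those of functions of one variable.

Both also use the following standard reduction. Suppose that two priors give the model probability tending to one, and that their mixture distributions for the data are within $1/8$ in total variation. Suppose that, with prior probabilities tending to one, the parameter lies on opposite sides of an interval of length $\Delta_n$. Comparing an estimator with the midpoint of this interval gives a test, whose two error probabilities add up to at least $7/8$. So for large $n$, every estimator has error at least $\Delta_n/2$ with probability at least $1/3$ at some distribution in the model. It therefore suffices to achieve $\sqrt n\Delta_n\to\infty$.

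**Proof of Theorem 3(b):** We use dense perturbations as in Robins et al. (2009), and sparse ones as in Cai and Low (2005).

Let $K=\lceil\omega_nn\rceil$, where $\omega_n\le\log n$ tends to infinity slowly. Divide $[0,1]$ into $K$ equal cells. Let $\xi_1,\ldots,\xi_K$ be independent, equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. Let $u=h\xi_i$ on the left half of cell $i$ and $u=-h\xi_i$ on its right half. We choose
$$\alpha h^2=\frac{\sqrt K}{100n},\qquad\text{with }\alpha=1\text{ if }p\ge2,\quad h=\frac1{16}\text{ if }p<2.$$
For large $n$ we have $h\le1/16$ and $\alpha\le1$, and $\alpha K\to\infty$.

Given $W$, let $(A,Y)$ equal $(1,1),(1,0),(0,1),(0,0)$ with probabilities
$$\tfrac14+2u,\qquad\tfrac14,\qquad\tfrac14-u,\qquad\tfrac14-u.$$
Then
$$g=\tfrac12+2u,\qquad Q(0,\cdot)=\tfrac12,\qquad Q(1,\cdot)=\tfrac12+\frac{2u}{1+4u}.$$
We compare this prior with the point mass at $u=0$, where $\Psi=0$.

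*Membership in the model.* With probability tending to one, the number $K_1$ of nonzero $\xi_i$ lies in $[\alpha K/2,2\alpha K]$. On any grid, $u$ has at most $3K_1$ nonzero increments, each at most $2h$ in absolute value. Hence
$$\|u\|_{v,p}^p\le C\alpha Kh^p\le C\omega_n^{1+q/4}n^{1-q/4}=o(M_n^p),$$
provided that $\omega_n$ grows slowly enough. Each of the three regressions is $1/2$ plus a $4$-Lipschitz function of $u$ that vanishes at zero. Its norm is therefore at most $1/2+4\|u\|_{v,p}\le M_n$. Also $g\in[3/8,5/8]$.

*Separation.* On the same event,
$$\Psi=-\frac{K_1}K\cdot\frac{8h^2}{1-16h^2}\le-4\alpha h^2\le-\frac{\sqrt{\omega_n}}{25\sqrt n}.$$

*Total variation.* Under $u=0$, the likelihood ratios of one observation at $u$ and $u'$ have inner product $1+24\int uu'$. Put $x=24nh^2/K\le1$. For independent draws $u,u'$ from the prior, the chi-squared divergence of the mixture satisfies
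$$1+\chi^2=E\Big(1+24\int uu'\Big)^n\le\{1+\alpha^2(\cosh x-1)\}^K\le\exp(K\alpha^2x^2)=e^{0.0576}.$$
The total variation distance is thus at most $\frac12(e^{0.0576}-1)^{1/2}<1/8$. □

**Proof of Theorem 4:** We match moments, as in Lepski et al. (1999). Fix $0<\zeta<\min\{1/(2s),\epsilon/(p+3)\}$ and an integer $J>4/\zeta$.

The function $t_+^s$ is not a polynomial on $[-1,1]$, so one of its divided differences of order $J+1$ is nonzero. Normalize the positive and negative parts of the weights of this divided difference. This gives distributions $\nu_0,\nu_1$ on $[-1,1]$ that have the same first $J$ moments and different values of $\mu_b=\int t_+^s\,d\nu_b$.

Let $h=n^{-1/(2s)+\zeta}$ and $K=\lceil n^{1+\zeta}h^2\rceil$. Then $h\to0$, $K\to\infty$ and $K\le n^2$. Divide $[0,1]$ into $K$ equal cells. Under prior $b$, let $Y$ be binary with $\theta=1/2+h\xi_i$ on cell $i$, where the $\xi_i$ are i.i.d. with distribution $\nu_b$.

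*Membership in the model.* We have $\|\theta\|_{v,p}\le1/2+2hK^{1/p}$, and
$$Kh^p\le2n^{1-(p+2)/(2s)+(p+3)\zeta}=o(M_n^p).$$

*Separation.* By the law of large numbers, $\Psi_s/h^s\to\mu_b$ in probability under prior $b$. Moreover, $\sqrt nh^s=n^{s\zeta}\to\infty$.

*Total variation.* Given the covariates, both mixtures are products over the cells. Consider a cell with $n'$ observations, and code the responses as $y_i=\pm1$. Their density with respect to the uniform distribution is
$$\int\prod_{i\le n'}(1+2hty_i)\,d\nu_b(t)=\sum_{S\subset\{1,\ldots,n'\}}(2h)^{|S|}\Big(\int t^{|S|}d\nu_b\Big)\prod_{i\in S}y_i.$$
The products $\prod_{i\in S}y_i$ are orthonormal, and the terms with $|S|\le J$ do not depend on $b$. The total variation distance in this cell is therefore at most
$$\Big\{\sum_{j>J}\binom{n'}j(4h^2)^j\Big\}^{1/2}.$$
We have $E\binom{n'}j\le(n/K)^j$ and $nh^2/K\le n^{-\zeta}$. Summing over the cells and using Jensen's inequality, the total variation distance between the two mixtures is at most
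$$K\Big\{\sum_{j>J}(4n^{-\zeta})^j\Big\}^{1/2}\le Cn^{2-\zeta(J+1)/2}\to0.\qquad\Box$$
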